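# A sharp supermajority threshold for even-order Laplacian dynamics on nearly regular signed hypergraphs with small codegrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a connected, structurally balanced signed graph, the Altafini model reaches bipartite consensus from almost every initial state. Its hypergraph extension $\dot x=-Lx^{k-1}$ is known to do so when every agent starts on the side of its own faction. This paper determines how many agents must start there. Let $k\ge4$ be even. Consider an undirected, connected, structurally balanced and nearly regular $k$-uniform hypergraph on $n$ nodes, with codegree-to-degree ratio $o(1/\log n)$. Each agent starts at $\pm1$, siding with its faction independently with probability $p\ge1/2$. We find an explicit threshold $p_k$ that depends only on $k$, with $p_4\approx0.764$. Above it, bipartite consensus is reached with high probability. Below it, with high probability, no agent ever changes side and all opinions decay like $t^{-1/(k-2)}$. Weighted examples show that the order $1/\log n$ is optimal. When the codegree ratio is polynomially small, we also obtain a sharp threshold for uniformly distributed opinions, and we show that the origin attracts all but a vanishing fraction of the cube $[-1,1]^n$.

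## I. Introduction

Structural balance decides the collective behavior of Laplacian dynamics on a signed graph. Suppose that a connected undirected graph is balanced, with faction vector $\sigma\in\{\pm1\}^n$. Altafini [2] showed that the state converges to $\frac1n(\sigma^\top x(0))\sigma$. The agents therefore find the two factions from every initial state outside a hyperplane.

Cui, Zhang, Jiang, Jardón-Kojakhmetov and Cao [1] carried this model over to hypergraphs, using the Laplacian tensor of [3]. For even $k$, they proved bipartite consensus under the condition that $\sigma_ix_i(0)>0$ for all $i$. This condition requires the factions to be present in the initial state already. They observed that consensus may break outside that orthant and left the behavior there unresolved. Thus, it is not known how much of the faction structure the dynamics can find by themselves.

Related models suggest that group interactions make order harder to reach. Globally coupled oscillators with three-body interactions have many stable cluster states [4], [5]. Simulations show that such interactions shrink the basin of synchrony on ring and random hypergraphs [6]. Local algorithms for tensor PCA are also obstructed by uninformative initial states [7].

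Rigorous results on hypergraphs concern other questions. Cruciani, Giacomelli and Lee [8] compute the consensus value of a three-body averaging rule from random binary opinions, and Fontan and Zhang [9] study collective decisions with saturating interactions. The mean-field approximations in [10], [11] hold on bounded time intervals. Such estimates cannot by themselves show that a finite network never reaches consensus.

We prove four results for undirected $k$-uniform hypergraphs with $k\ge4$ even. Let $\eta$ be the ratio of the largest codegree to the smallest degree, and put
$$
p_k=\max_{0\le r\le1}\ \frac{1}{1+r}\left[r+\Big(\frac{r-r^{k-1}}{1+r}\Big)^{1/(k-1)}\right].\tag{1}
$$

First, on every connected, balanced and nearly regular hypergraph with $\eta\log n$ small, $p_k$ is the threshold between bipartite consensus and decay to zero for independent binary opinions (Theorem 1). The hypergraph need not be random, dense or expanding.

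Second, suppose that the initial signs are fair coin flips, the initial magnitudes are comparable, the degrees are comparable, and $\eta\log n$ is small. Then the opinions decay with high probability, whether or not the hypergraph is balanced (Theorem 2).

Third, on suitable regular weighted hypergraphs with $\eta\log n$ bounded, any fixed $p>1/2$ suffices for consensus (Theorem 3). The codegree condition is therefore optimal up to a constant factor.

Finally, if $\eta$ is polynomially small, the first two results have counterparts for uniformly distributed opinions (Theorem 4). In particular, the basin of the origin, which is a hyperplane for a balanced graph, fills almost the whole cube.

The main tool is a mean-field approximation that holds for all agents and all times simultaneously (Proposition 1). Its proof uses the classical coupling with independent particles [12]. It also borrows from leave-one-out analysis [13] the idea of obtaining coordinatewise bounds from Euclidean contraction by changing one random input at a time.

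*Notation:* $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $\|\cdot\|_\infty$ is the maximum norm or the induced matrix norm. The $i$th row of a matrix $X$ is $X_{i\cdot}$, the all-ones vector is $\mathbf 1$, and $D^+$ is the upper right Dini derivative. We often use the Schur test: $\|X\|^2$ is at most the largest absolute row sum times the largest absolute column sum. The positive constants $c,C$ may change from line to line. They depend only on the fixed parameters of the statement at hand, and never on $n$ or the hypergraph. "With high probability" means with probability tending to one as $n\to\infty$.

## II. Preliminaries on Laplacian tensors and signed hypergraphs

Throughout, $k\ge4$ is even and $q=k-1$. A signed hypergraph $\mathbf H$ assigns a real weight $a_e$ to each $k$-element subset $e$ of $\{1,\dots,n\}$. It is *signless* if all $a_e\ge0$. Its degrees and codegrees are
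$$
d_i=\sum_{e\ni i}|a_e|,\qquad W_{ij}=\sum_{e\supset\{i,j\}}|a_e|\quad(i\ne j),\qquad W_{ii}=0 .
$$
We call $\mathbf H$ *connected* if the graph of $W$ is connected. This is weaker than the irreducibility assumed in [1].

We assume that no node is isolated and rescale time so that $\min_id_i=1$. Put $\bar d=\max_id_i$ and $\eta=\max_{i,j}W_{ij}$. In all our results, $\bar d$ is bounded. Since $\sum_jW_{ij}=qd_i$, we have $\eta\ge1/n$ and $\sum_jW_{ij}^2\le C\eta$.

Let the adjacency tensor have the entry $a_e/q!$ at each ordering of $e$. With the signed Laplacian tensor of [1], the system $\dot x=-Lx^{k-1}$ reads
$$
\dot x_i=-d_ix_i^q+F_i(x),\qquad F_i(x)=\sum_{e\ni i}a_e\prod_{j\in e\setminus\{i\}}x_j .\tag{2}
$$
As $|F_i(x)|\le d_i\|x\|_\infty^q$, the norm $\|x\|_\infty$ is nonincreasing and solutions exist for all $t\ge0$.

**Definition 1 ([1]).** $\mathbf H$ is *structurally balanced* with faction vector $\sigma\in\{\pm1\}^n$ if $a_e\prod_{i\in e}\sigma_i\ge0$ for all $e$.

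In this case, the gauge transformation $x_i\mapsto\sigma_ix_i$ turns (2) into the signless system with weights $|a_e|$. The next lemma is essentially the consensus result of [1]. We include a proof for our notion of connectivity.

**Lemma 1.** Let $\mathbf H$ be signless. The nonnegative and nonpositive orthants are forward invariant. If $\mathbf H$ is connected and all $x_i(0)>0$, then $x(t)\to\alpha\mathbf1$ with $\alpha\ge\min_ix_i(0)$.

*Proof.* If the smallest coordinate $x_i$ is positive, then $F_i(x)\ge d_ix_i^q$. Hence a positive minimum is nondecreasing. Invariance of the two closed orthants follows by continuity and the symmetry $x\mapsto-x$.

By the arithmetic–geometric mean inequality,
$$
-\frac12\frac{d}{dt}\|x\|^2=\sum_ea_e\Big(\sum_{i\in e}x_i^k-k\prod_{i\in e}x_i\Big)\ge0 .
$$
For positive $x$, equality forces $x$ to be a multiple of $\mathbf1$. The claim follows from the invariance principle and the convergence of $\|x\|$. ∎

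To resolve the decay towards the origin, we use the usual self-similar variables
$$
x(t)=e^{-s}y(s),\qquad e^{(q-1)s}=1+(q-1)t .
$$
With a prime denoting $d/ds$, system (2) becomes
$$
y_i'=y_i-d_iy_i^q+F_i(y),\qquad y(0)=x(0).\tag{3}
$$
If $y$ stays bounded, then $x(t)\to0$. In these variables each agent is bistable, and this is the source of the threshold.

Let $J(x)$ be the Jacobian of $F$. It is symmetric with zero diagonal. If $\|x\|_\infty,\|\xi\|_\infty\le C$, then
$$
|J_{ij}(x)|\le CW_{ij},\qquad |J_{ij}(x+\xi)-J_{ij}(x)|\le CW_{ij}\|\xi\|_\infty,\tag{4}
$$
$$
|F_i(x+\xi)-F_i(x)-(J(x)\xi)_i|\le C\sum_{e\ni i}|a_e|\sum_{\substack{j,j'\in e\setminus\{i\}\\ j\ne j'}}|\xi_j\xi_{j'}| .\tag{5}
$$
If only the $l$th coordinate of $x$ is changed, by a bounded amount, then the resulting change $E^l$ of $J(x)$ satisfies
$$
\sum_j|E^l_{ij}|\le CW_{il}.\tag{6}
$$

**Lemma 2.** Let $\zeta\in\mathbb R^n$ have independent entries bounded by a constant. For every $h>0$, each of
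$$
\|F(\zeta)-F(\mathbb E\zeta)\|_\infty,\qquad \|W(\zeta-\mathbb E\zeta)\|_\infty,\qquad \|J(\zeta)-J(\mathbb E\zeta)\|
$$
exceeds $h$ with probability at most $2ne^{-ch^2/\eta}$.

*Proof.* Both $F$ and $J$ are affine in each variable, so $\mathbb EF(\zeta)=F(\mathbb E\zeta)$ and $\mathbb EJ(\zeta)=J(\mathbb E\zeta)$. Changing $\zeta_l$ changes $F_i(\zeta)$ and $(W\zeta)_i$ by at most $CW_{il}$. The first two bounds follow from Lemma 7(b) in the Appendix.

By (6) and the Cauchy–Schwarz inequality,
$$
\|E^l\xi\|^2\le\sum_i\Big(\sum_j|E^l_{ij}|\Big)\Big(\sum_j|E^l_{ij}|\xi_j^2\Big)\le C\eta\sum_jW_{jl}\xi_j^2 .
$$
Thus $(E^l)^2\preceq C\eta\,\mathrm{diag}(W_{1l},\dots,W_{nl})$. The sum of these bounds over $l$ has norm at most $C\eta$, so Lemma 7(d) gives the third bound. ∎

**Lemma 3.** Fix $T,\beta>0$. Let $z_1,\dots,z_n$ be independent random curves on $[0,T]$, bounded by a constant, with common mean $m(s)$. Assume one of the following:

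- $\mathbf H$ is signless, $\bar d-1$ is sufficiently small, and $z_i'=z_i-z_i^q+m^q$;
- $m\equiv0$ and $z_i'=z_i-d_iz_i^q$.

Then the solution of (3) with $y(0)=z(0)$ satisfies $\sup_{s\le T}\|y-z\|_\infty\le\beta$ with probability at least $1-Cne^{-c/\eta}$.

*Proof.* The curve $z$ solves (3) up to the error $F(\mathbb Ez)-F(z)$, plus $O(\bar d-1)$ in the first case. The former error is Lipschitz in $s$ with a bounded constant. Apply Lemma 2 on a fine grid of fixed size, and then Gronwall's inequality in the maximum norm, using (4). ∎

## III. The two-cluster system and the critical fraction

Suppose that a fraction $p\in[1/2,1]$ of the agents starts at $1$ and the rest at $-1$. The mean-field form of (3) is
$$
u'=u-u^q+m^q,\qquad v'=v-v^q+m^q,\qquad m=pu+(1-p)v,\tag{7}
$$
with $u(0)=1$ and $v(0)=-1$. Put
$$
r=-\frac vu,\qquad M(r)=p-(1-p)r,\qquad \varphi(r)=\frac{r-r^q}{1+r}.
$$
While $u>0$, system (7) is equivalent to
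$$
r'=u^{q-1}(1+r)\big(\varphi(r)-M(r)^q\big),\qquad u'=u-u^q\big(1-M(r)^q\big).\tag{8}
$$
Let $\Psi(r)$ be the function maximized in (1). On $[0,1]$, the sign of $r'$ is that of
$$
\Gamma_p(r)=\varphi(r)^{1/q}-M(r)=(1+r)\big(\Psi(r)-p\big).
$$
Since $\varphi\le1/2$, we have $p_k<1$. Since $\varphi$ has a simple zero at $1$, we have $\Gamma_{1/2}(r)>0$ just below $1$, so $p_k>1/2$.

The function $r/(1+r)$ is strictly concave. The function $r^q/(1+r)$ is convex on $[0,1]$, as its second derivative equals
$$
\frac{r^{q-2}\big[q(1+r)\big((q-1)(1+r)-2r\big)+2r^2\big]}{(1+r)^3}\ge0 .
$$
Hence $\varphi$, $\varphi^{1/q}$ and $\Gamma_p$ are strictly concave. Moreover, $\Gamma_p(0)<0$ and $\Gamma_p(1)=1-2p\le0$. For $p<p_k$, therefore, $\Gamma_p$ has exactly two zeros $0<r_-<r_+\le1$ and is positive between them.

**Lemma 4.** (a) If $p>p_k$, then $u(T),v(T)>0$ for some $T$.

(b) If $1/2\le p<p_k$, then $u\ge1$ and $v\le-r_+$ for all $s$, and $(u,v,m)$ converges to a point $(u_*,v_*,m_*)$ with $v_*=-r_+u_*$ and $m_*\ge0$. Furthermore,
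$$
\kappa_+:=qu_*^{q-1}-1>0,\qquad \kappa_-:=qv_*^{q-1}-1>0,
$$
$$
\theta:=qm_*^{q-1}\Big(\frac p{\kappa_+}+\frac{1-p}{\kappa_-}\Big)<1 .
$$

*Proof.* While $r\in[0,1]$, we have $0\le M\le1$, so $1\le u\le e^s$. If $p>p_k$, then $r'\le-c$ on $[0,1]$. Thus $r$ becomes negative in finite time, which proves (a).

If $p=1/2$, then $(u,v,m)\equiv(1,-1,0)$ and (b) is immediate. If $1/2<p<p_k$, then $r$ decreases from $1$ to $r_+<1$, and $u\to u_*=(1-M(r_+)^q)^{-1/(q-1)}$.

Concavity gives $\Gamma_p'(r_+)<0$, and $M(r_+)>0$. Hence the Jacobian of (8) at the limit is triangular with negative diagonal entries. The Jacobian of (7) is similar to it and equals
$$
-\begin{pmatrix}\kappa_+&0\\0&\kappa_-\end{pmatrix}+qm_*^{q-1}\begin{pmatrix}p&1-p\\p&1-p\end{pmatrix}.
$$
This matrix has negative trace, positive determinant and nonnegative off-diagonal entries. Its diagonal entries are therefore negative, so $\kappa_\pm>0$. Its determinant is $\kappa_+\kappa_-(1-\theta)$, so $\theta<1$. ∎

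## IV. Tracking every agent on an infinite time interval

Let $\tau_1,\dots,\tau_n$ be independent signs with $\mathbb P(\tau_i=1)=p$. Agent $i$ will be compared with a reference curve $z_i=z_i^{\tau_i}$. We treat two settings together.

- **(A)** $\mathbf H$ is signless, $1/2\le p<p_k$ and $\delta=\bar d-1\le1$. We take $z_i^+=u$ and $z_i^-=v$, with $m,\kappa_\pm,\theta$ as in Lemma 4.
- **(B)** $\mathbf H$ has arbitrary signs, $\bar d\le K$ and $p=1/2$. The curve $z_i^\pm$ solves $z'=z-d_iz^q$ from $\pm b_i$, where $b_i\in[1/K,K]$. We put $m\equiv0$, $\kappa_\pm=q-1$ and $\theta=\delta=0$.

Write $\ell_i(\zeta)=1-qd_i\zeta^{q-1}$. In both settings, $c\le\pm z_i^\pm\le C$ and $\mathbb Ez=m\mathbf1$. The curves $z_i^\pm$ converge at a uniform rate, and $\ell_i(z_i^\pm(\infty))\le-\kappa_\pm$. In addition, $\theta d_i\le\theta(1+\delta)$ and
$$
z_i'=z_i-d_iz_i^q+m^q+O(\delta),\quad F_i(m\mathbf1)=m^q+O(\delta),\quad J(m\mathbf1)=m^{q-1}W .
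$$

**Proposition 1.** Consider setting (A) or (B). For every sufficiently small $\varepsilon>0$, there is $c_\varepsilon>0$ with the following property. If $\delta\le c_\varepsilon$ and $\eta\log n\le c_\varepsilon$, then the solution of (3) with $y(0)=z(0)$ satisfies
$$
\mathbb P\Big(\sup_{s\ge0}\|y(s)-z(s)\|_\infty\le C\varepsilon\Big)\ge1-e^{-c_\varepsilon/\eta}.
$$
The constant $C$ does not depend on $\varepsilon$.

**Remark 1.** A direct estimate in the maximum norm does not give this. On a regular hypergraph with $p=1/2$, the restoring rate of each agent is $q-1$, whereas the absolute row sums of $J(z)$ equal $q$. Stability comes from cancellation in $J$, which we control in the Euclidean norm. The task is to pass from that norm to single coordinates without losing a power of $n$.

*Proof.* Below, $c$, $C$ and a large time $T$ are independent of $\varepsilon$. We fix $\varepsilon$ small and then take $c_\varepsilon\le\varepsilon$ sufficiently small. Let $\tau^l$ denote $\tau$ with its $l$th sign reversed.

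*Step 1: a clipped system.* Choose $\chi\in C^2(\mathbb R)$ such that $\chi(h)=h$ for $|h|\le\varepsilon$, and such that $|\chi|\le2\varepsilon$, $0\le\chi'\le1$ and $|\chi''|\le C/\varepsilon$. For the rest of the proof, $y$ denotes the solution of
$$
y_i'=y_i-d_iy_i^q+m^q+\chi(g_i),\qquad g_i=F_i(y)-m^q,\qquad y(0)=z(0).\tag{9}
$$
It solves (3) for as long as $\|g\|_\infty\le\varepsilon$.

Consider the scalar equation
$$
\zeta'=\zeta-d_i\zeta^q+m^q+h(s),\qquad \zeta(0)=z_i^\pm(0),\qquad |h|\le2\varepsilon .\tag{10}
$$
We always have $\ell_i\le1$. For $s\ge T$, we have $\ell_i\le-c$ on a fixed neighborhood of $z_i^\pm(s)$. The mean value theorem and a continuity argument give
$$
|\zeta(s)-z_i^\pm(s)|\le C\varepsilon\qquad(s\ge0).\tag{11}
$$
Likewise, two solutions with the same initial value and inputs $h,\tilde h$ satisfy
$$
|\zeta(s)-\tilde\zeta(s)|\le C\int_0^se^{-c(s-s_0)}|h(s_0)-\tilde h(s_0)|\,ds_0 .\tag{12}
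$$
By (11), $\|y-z\|_\infty\le C\varepsilon$ for every $\tau$ and $s$. It remains to show that, with the stated probability, $\|g\|_\infty$ never reaches $\varepsilon$.

*Step 2: Euclidean stability.* Put $z^\infty=z(\infty)$ and
$$
N(\tau)=\|J(z^\infty)-m_*^{q-1}W\|+\|W(\tau-\mathbb E\tau)\|_\infty .
$$
Lemma 2 gives
$$
\mathbb P(N>h)\le4ne^{-ch^2/\eta},\qquad \mathbb EN\le C\sqrt{\eta\log n}.\tag{13}
$$
We also have, for every $\tau$,
$$
\sum_l\big(N(\tau)-N(\tau^l)\big)_+^2\le C\eta .\tag{14}
$$
To see this, choose a unit eigenvector $\xi$ attaining the first norm and an index $j$ attaining the second. By (6),
$$
N(\tau)-N(\tau^l)\le C\sum_iW_{il}\xi_i^2+2W_{jl}.
$$
The right side is at most $C\eta$, and its sum over $l$ is at most $C$. This proves (14).

Let $\Phi=\mathrm{diag}(\chi'(g_i))$. The linearization of (9) is
$$
B(s)=\mathrm{diag}(\ell_i(y_i))+\Phi J(y).
$$
Write $\kappa_i=\kappa_{\tau_i}$. By (4), every $\xi\in\mathbb R^n$ satisfies
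$$
\xi^\top B\xi\le-\sum_i\kappa_i\xi_i^2+m_*^{q-1}\sum_{i,j}W_{ij}|\xi_i\xi_j|+C\big(N+\|y-z^\infty\|_\infty\big)\|\xi\|^2 .
$$
Since $1/\kappa_j$ is an affine function of $\tau_j$,
$$
m_*^{q-1}\sum_jW_{ij}/\kappa_j\le\theta(1+\delta)+CN .\tag{15}
$$
Now use $2|\xi_i\xi_j|\le(\kappa_i/\kappa_j)\xi_i^2+(\kappa_j/\kappa_i)\xi_j^2$. It bounds the middle term above by $(\theta(1+\delta)+CN)\sum_i\kappa_i\xi_i^2$.

As $\theta<1$, we obtain $\xi^\top B\xi\le-c\|\xi\|^2$ whenever $N\le\varepsilon$ and $s\ge T$. For $s\le T$, we have $\|B\|\le C$. Thus, if $N\le\varepsilon$, the transition matrix $S$ of $B$ satisfies
$$
\|S(s,s_0)\|\le Ce^{-c(s-s_0)}\qquad(s\ge s_0\ge0).\tag{16}
$$

*Step 3: the influence of a single sign.* Fix $\tau$ with $N(\tau)\le\varepsilon$, and define the matrices
$$
X_{il}=y_i(s;\tau^l)-y_i(s;\tau),\qquad G_{il}=g_i(s;\tau^l)-g_i(s;\tau).
$$
Their entries are bounded. We claim that
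$$
\sum_lG_{il}(s)^2\le C\eta\qquad\text{for all }i\text{ and }s.\tag{17}
$$
Split $X=\Lambda+U$ into its diagonal and off-diagonal parts, and put
$$
\rho(s)=\sup_{s_0\le s}\max_i\|G_{i\cdot}(s_0)\|,\qquad \beta(s)=\sup_{s_0\le s}\|U(s_0)\| .
$$
We have $U(0)=0$, so (4) gives $\rho(0)\le C\sqrt\eta$. We work on an interval on which $\rho\le\rho_0$, where $\rho_0=\rho_0(\varepsilon)\le1$ is chosen below.

For $i\ne l$, inequality (12) applies to $U_{il}$. Minkowski's inequality then gives $\|U_{i\cdot}\|\le C\rho$.

Write $G=J(y)X+Q$. For $j\ne j'$,
$$
|X_{jl}X_{j'l}|\le C\rho\,\mathbb 1_{\{l\in\{j,j'\}\}}+|U_{jl}U_{j'l}| .
$$
By (5) and the Cauchy–Schwarz inequality, there are numbers $\tilde Q_{il}\ge0$ with
$$
|Q_{il}|\le C\rho W_{il}+\tilde Q_{il},\qquad \sum_l\tilde Q_{il}\le C\rho^2 .\tag{18}
$$
Hence the absolute row sums of $Q$ are at most $C\rho$. By (5), its $l$th absolute column sum is at most $C\sum_{i,j}W_{ij}X_{jl}^2\le C(1+\beta)^2$. The Schur test gives
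$$
\|Q\|\le C\sqrt\rho\,(1+\beta).
$$

Subtract equations (9) for $\tau^l$ and $\tau$ and expand to first order. This gives
$$
U'=\mathrm{diag}(\ell_i(y_i))U+\Phi G+R=BU+\Phi J(y)\Lambda+\Phi Q+R,\tag{19}
$$
where
$$
R_{ii}=-\chi'(g_i)G_{ii},\qquad |R_{il}|\le C\big(U_{il}^2+G_{il}^2/\varepsilon\big)\quad(i\ne l).
$$
The off-diagonal part of $R$ has absolute row sums at most $C\rho^2/\varepsilon$. Since $|G_{il}|\le C\sum_jW_{ij}|X_{jl}|$, its absolute column sums are at most $C(1+\beta)^2/\varepsilon$. Therefore $\|R\|\le C+C\rho(1+\beta)/\varepsilon$.

Variation of constants in (19), together with (16), now yields
$$
\beta\le C+C\big(\sqrt\rho+\rho/\varepsilon\big)(1+\beta).
$$
For small $\rho_0$, it follows that $\beta\le C$ and $\|X\|\le C$. By (4) and (18),
$$
\|G_{i\cdot}\|\le\|J_{i\cdot}(y)\|\,\|X\|+\|Q_{i\cdot}\|\le C_1\big(\sqrt\eta+\rho^2\big).
$$
Require also that $\rho_0\le1/(2C_1)$. Then $\rho\le\rho_0$ implies $\rho\le2C_1\sqrt\eta$, which is less than $\rho_0$ when $c_\varepsilon$ is small. Since $\rho$ is continuous, (17) follows.

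*Step 4: the expected error.* By Lemma 7(a), (17), (13) and $\eta\ge1/n$,
$$
\operatorname{Var}g_i(s)\le C\eta+Cn\,\mathbb P(N>\varepsilon)\le C\eta .
$$
Let $\hat y_i^\pm$ solve (10) with the deterministic input $\chi(\mathbb Eg_i)$, and put $\hat y_i=\hat y_i^{\tau_i}$. These curves are independent, and (12) gives $\mathbb E|y_i-\hat y_i|\le C\sqrt\eta$. Consequently,
$$
\mathbb Eg_i=F_i(\mathbb E\hat y)-F_i(m\mathbf1)+O(\sqrt\eta+\delta).
$$
Let $\omega=\max_{i,\pm}\kappa_\pm|\hat y_i^\pm-z_i^\pm|$. Using (11), we obtain
$$
|\mathbb Eg_i|\le qd_i(|m|+C\varepsilon)^{q-1}\Big(\frac p{\kappa_+}+\frac{1-p}{\kappa_-}\Big)\omega+C(\sqrt\eta+\delta).\tag{20}
$$
Put $\theta_0=(1-\theta)/3$. For $s\ge T$, the coefficient of $\omega$ in (20) is at most $\theta+\theta_0$. Also, $\ell_i\le-(1-\theta_0)\kappa_\pm$ between $\hat y_i^\pm$ and $z_i^\pm$. Evaluating the derivative at an index that attains $\omega$ gives
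$$
D^+\omega\le-\theta_0\min(\kappa_+,\kappa_-)\,\omega+C(\sqrt\eta+\delta)\qquad(s\ge T).
$$
For $s\le T$, we have $D^+\omega\le C\omega+C(\sqrt\eta+\delta)$, and $\omega(0)=0$. Thus $\omega\le C(\sqrt\eta+\delta)$ at all times. With (20) and the variance bound,
$$
\mathbb E|g_i(s)|\le C(\sqrt\eta+\delta).\tag{21}
$$

*Step 5: concentration.* The bound (17) holds only where $N\le\varepsilon$. To remove this restriction, fix $i$ and $s$ and consider
$$
f=\min\big\{\varepsilon,\ \max\{N,|g_i(s)|\}\big\}.
$$
If $f(\tau)=\min\{\varepsilon,N(\tau)\}$, then $(f(\tau)-f(\tau^l))_+\le(N(\tau)-N(\tau^l))_+$. Otherwise, $N(\tau)<\varepsilon$ and $(f(\tau)-f(\tau^l))_+\le|G_{il}|$. By (14) and (17), every $\tau$ therefore satisfies
$$
\sum_l\big(f(\tau)-f(\tau^l)\big)_+^2\le C\eta .
$$
By (13) and (21), $\mathbb Ef<\varepsilon/4$. Lemma 7(c) now gives
$$
\mathbb P\big(\max\{N,|g_i(s)|\}\ge\varepsilon/2\big)\le e^{-c\varepsilon^2/\eta}.\tag{22}
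$$

*Step 6: all agents and all times.* We have $|g_i'|\le C$. Apply (22) to every $i$ on a grid of spacing $c\varepsilon$ in $[0,n]$. Outside an event of probability at most
$$
Cn^2\varepsilon^{-1}e^{-c\varepsilon^2/\eta}\le e^{-c_\varepsilon/\eta},
$$
we get $N<\varepsilon$ and $\|g\|_\infty\le3\varepsilon/4$ on $[0,n]$.

Suppose that $\|g\|_\infty$ first reaches $\varepsilon$ at a time $s_1>n$. Up to $s_1$, the curve $y$ solves the autonomous system (3), so $y''=By'$. By (16), $\|y'(s)\|\le C\sqrt n\,e^{-cs}$. Hence
$$
\|g(s_1)-g(n)\|_\infty\le C\sqrt n\,e^{-cn}+\sup_{s\ge n}|m(s)^q-m(n)^q| .
$$
Since $n\ge1/\eta$ is large, the right side is less than $\varepsilon/4$. This contradiction completes the proof. ∎

## V. Bipartite consensus on a signed hypergraph from random opinions

We can now prove the main result.

**Theorem 1.** Let $k\ge4$ be even and let $p\in[1/2,1]$ with $p\ne p_k$. There are $c,C>0$, depending only on $k$ and $p$, such that the following holds. Let $\mathbf H$ be connected and structurally balanced with faction vector $\sigma$, and suppose that
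$$
\bar d\le1+c,\qquad \eta\log n\le c .
$$
Independently for each $i$, let $x_i(0)=\sigma_i$ with probability $p$ and $x_i(0)=-\sigma_i$ otherwise. Then, with probability at least $1-e^{-c/\eta}$:

(a) if $p>p_k$, the solution of (2) converges to $\alpha\sigma$ for some $\alpha\ge c$;

(b) if $p<p_k$, then for all $i$ and all $t\ge0$,
$$
c\,(1+t)^{-1/(k-2)}\le\operatorname{sgn}(x_i(0))\,x_i(t)\le C\,(1+t)^{-1/(k-2)} .\tag{23}
$$

*Proof.* After the gauge transformation, $\mathbf H$ is signless and $x(0)=\tau$.

For (a), take $T$ from Lemma 4(a). Apply Lemma 3 with $z_i=u$ or $z_i=v$ according to $\tau_i$. With the stated probability, all $y_i(T)\ge c$. Lemma 1 then applies.

For (b), use Proposition 1 in setting (A) with $C\varepsilon\le r_+/2$. It gives $c\le\tau_iy_i(s)\le C$ for all $i$ and $s$, which is (23). ∎

For unbiased signs, neither near-regularity nor balance is needed.

**Theorem 2.** Let $k\ge4$ be even and $K\ge1$. There are $c,C>0$, depending only on $k$ and $K$, such that the following holds. Let $\mathbf H$ be any signed hypergraph with $\bar d\le K$ and $\eta\log n\le c$. Fix the magnitudes $|x_i(0)|\in[1/K,K]$, and choose the signs independently and uniformly. Then (23) holds with probability at least $1-e^{-c/\eta}$.

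*Proof.* Apply Proposition 1 in setting (B) with $\varepsilon$ sufficiently small. ∎

Next, we show that the codegree condition has the right order. When $\eta\log n$ is not small, a rare group of agents can agree by chance and then convert all the others.

**Theorem 3.** Let $k\ge4$ be even and $1/2<p<1$. There is a sequence of connected, signless, weighted hypergraphs with $n\to\infty$, $\bar d=1$ and $\eta\log n\le C$, which has the following property. If the $x_i(0)$ are independent signs with $\mathbb P(x_i(0)=1)=p$, then with high probability $x(t)\to\alpha\mathbf1$ for some $\alpha>0$.

*Proof.* Take $n_1$ blocks of $n_0$ nodes each, where $n_0\to\infty$. Let $L_0$ be the Laplacian of the disjoint union of the complete hypergraphs on the blocks. Let $L_1$ be that of the complete hypergraph on all $n=n_0n_1$ nodes. Normalize both to degree one. We use $(L_0+\gamma L_1)/(1+\gamma)$, for which $\bar d=1$ and $\eta\le q/(n_0-1)$. The factor $1+\gamma$ is absorbed into time.

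*The spread of a block.* Let $\Delta$ be the difference between the largest and smallest opinions in a block, and let $\mu\le1$ be the largest modulus there. For $i,j$ in the block, expanding the elementary symmetric polynomials gives
$$
(L_0x^q)_i-(L_0x^q)_j=x_i^q-x_j^q+(x_i-x_j)\,O(\mu^{q-1}/n_0).
$$
The corresponding difference for $L_1$ is $O(\Delta)$. Since $q$ is odd, the two extreme opinions satisfy $x_i^q-x_j^q\ge c\mu^{q-1}\Delta$. Thus, for large $n_0$,
$$
D^+\Delta\le-c\mu^{q-1}\Delta+C\gamma\Delta,\qquad |(L_0x^q)_i|\le q\mu^{q-1}\Delta .
$$
It follows that, for every $t_0\ge0$,
$$
\int_{t_0}^{t_0+1/\gamma}|(L_0x^q)_i|\,dt\le C\Delta(t_0).\tag{24}
$$
For $\gamma=0$, the integral extends to infinity, and $\Delta\to0$ because $\mu\ge\Delta/2$. Hence every uncoupled block converges to a constant vector. Call its initial sign pattern *positive* or *negative* if that constant is positive or negative.

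*The choice of $n_1$.* Fix $p'\in(1/2,p_k)$, and let $r_1\in(0,1)$ maximize $\Psi$. Consider an uncoupled block with a fraction $\hat p\in(0,p']$ of plus signs. By symmetry, its opinions take two values $u>v$. While $u>0$, the ratio $r=-v/u$ satisfies, at $r=r_1$,
$$
\dot r=u^{q-1}\Big[(1+r_1)\big(\varphi(r_1)-(\hat p-(1-\hat p)r_1)^q\big)+O(1/n_0)\Big]>0 .
$$
So $r$ stays above $r_1$, and $v$ stays negative, while $u>0$. If $u$ reaches zero, the block remains nonpositive by Lemma 1. A positive pattern must therefore have more than $p'n_0$ plus signs.

Let $\pi_+$ and $\pi_-$ be the probabilities of a positive and of a negative pattern. Negative patterns are the reversals of positive ones, so
$$
\pi_-\le\Big(\frac{1-p}p\Big)^{(2p'-1)n_0}\pi_+,\qquad \pi_+\ge p^{n_0}\ge2^{-n_0}.
$$
Take $n_1=\lceil n_0/\pi_+\rceil$. Then $\log n\le Cn_0$. With high probability, some block is positive and none is negative.

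*The choice of $\gamma$.* Fix such an initial state, and let $x^\infty$ be its limit for $\gamma=0$. This vector is nonnegative and has at least $q$ positive coordinates. Hence there are $\rho,h\in(0,1)$ such that, whenever $\|x-x^\infty\|_\infty\le\rho$,

- $x_i>0$ if $x_i^\infty>0$;
- $-(L_1x^q)_i\ge h$ if $x_i^\infty=0$.

Given $\beta>0$, choose $t_0$ large and then $\gamma>0$ small, so that $\|x(t_0)-x^\infty\|_\infty\le\beta$. During the next $\rho/(4\gamma)$ units of time, the $L_0$ term moves each coordinate by at most $C\beta$, by (24). The $L_1$ term moves it by at most $\rho/2$.

For small $\beta$, the state thus stays within $\rho$ of $x^\infty$. Each coordinate with $x_i^\infty=0$ ends at a value of at least $h\rho/4-C\beta>0$. Lemma 1 gives positive consensus. There are finitely many initial states, so one $\gamma>0$ works for all of them. ∎

## VI. Initial opinions other than binary

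Altafini's theorem is a statement about Lebesgue measure, so we also consider continuously distributed opinions. Some agents then start arbitrarily close to the boundary between their two stable values. The next lemma allows such agents to behave arbitrarily, at the price of a stronger codegree condition. In setting (B), we put $u_*=1$.

**Lemma 5.** Fix $\nu>0$. Consider a sequence of hypergraphs in setting (A) or (B), with $n\to\infty$, $\delta\to0$ and $\eta\le n^{-\nu}$. There is a constant $\beta>0$ such that, with high probability over $\tau$, the following holds. Suppose that a solution of (3) satisfies, for some time $T$ and some set $I$ of nodes,
$$
\|y(T)\|_\infty\le u_*+1,\qquad \max_{i\notin I}|y_i(T)-z_i^\infty|\le\beta,\qquad \max_i\sum_{j\in I}W_{ij}\le\beta .\tag{25}
$$
Then it is bounded for $s\ge T$.

*Proof.* By Lemma 2, with high probability $N\le n^{-\nu/3}$ and $\|F(z^\infty)-m_*^q\mathbf1\|_\infty=o(1)$. Define the following matrices, restricted to the indices outside $I$:
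$$
B_0=\mathrm{diag}(\ell_i(z_i^\infty))+m_*^{q-1}W,\qquad E=J(z^\infty)-m_*^{q-1}W .
$$
The quadratic form estimate in Step 2 above shows that $\|e^{sB_0}\|$ and $\|e^{s(B_0+E)}\|$ are at most $e^{-cs}$. The matrix $B_0$ is Metzler, and (15) gives $B_0\psi\le-c\psi$ componentwise for $\psi_i=1/\kappa_i$. Hence $\|e^{sB_0}\|_\infty\le Ce^{-cs}$. Moreover, $\|E\|_\infty\le C$ and $\|E\|\le n^{-\nu/3}$.

Iterate Duhamel's formula for $e^{s(B_0+E)}$ exactly $j=\lceil3/(2\nu)\rceil$ times. The terms with fewer than $j$ factors $E$ have maximum norm at most $C(1+s)^je^{-cs}$. The remainder has maximum norm at most $\sqrt n\,\|E\|^js^je^{-cs}\le s^je^{-cs}$. After decreasing $c$, we obtain
$$
\|e^{s(B_0+E)}\|_\infty\le Ce^{-cs}.
$$

Let $w$ be the restriction of $y-z^\infty$ to the indices outside $I$. While $\|y\|_\infty\le u_*+1$, equations (4), (5) and (25) give
$$
w'=(B_0+E)w+O\big(\|w\|_\infty^2+\beta\big)
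$$
in the maximum norm. For small $\beta$, it follows that $\|w\|_\infty\le C\beta$. Hence $|F_i(y)|\le m_*^q+1$ for every $i$, including those in $I$.

Finally, $u_*^q-u_*=m_*^q$ and $u_*\ge1$ imply $(u_*+1)^q-(u_*+1)\ge m_*^q+2$. So $|y_i|$ strictly decreases whenever it equals $u_*+1$, and the bound on $\|y\|_\infty$ persists. ∎

Let $\xi$ be uniform on $[-1,1]$ and let $\lambda\ge0$. The mean-field equation for the initial opinion $\lambda+\xi$ is
$$
\partial_sY_\lambda=Y_\lambda-Y_\lambda^q+m_\lambda^q,\quad m_\lambda(s)=\frac12\int_{-1}^1Y_\lambda(s,\xi)\,d\xi,\quad Y_\lambda(0,\xi)=\lambda+\xi .
$$
This is a locally Lipschitz equation in $C[-1,1]$. Its solutions are global, since $|Y_\lambda|\le(1+\lambda)e^s$. It is cooperative because $m\mapsto m^q$ is increasing. Thus $Y_\lambda$ is nondecreasing in $\lambda$, and $m_\lambda\ge m_0=0$. Also, $Y_\lambda$ is strictly increasing in $\xi$. Define
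$$
\lambda_k=\inf\{\lambda\ge0:\ Y_\lambda(s,-1)>0\text{ for some }s\}\le1 .
$$

**Lemma 6.** Let $0\le\lambda<\lambda_k$. There is $\xi_\lambda\in(-1,0]$ such that $p(\lambda):=(1-\xi_\lambda)/2<p_k$ and
$$
\lim_{s\to\infty}Y_\lambda(s,\xi)=\begin{cases}u_*,&\xi>\xi_\lambda,\\ v_*,&\xi<\xi_\lambda.\end{cases}
$$
Here $(u_*,v_*)$ is the equilibrium of Lemma 4(b) for $p=p(\lambda)$.

*Proof.* Let $\xi_\lambda\in[-1,-\lambda]$ be the largest $\xi$ for which $Y_\lambda(s,\xi)\le0$ at all times. Choose $\lambda'\in(\lambda,\lambda_k)$. The curve $Y_\lambda(\cdot,\xi_{\lambda'}+\lambda'-\lambda)$ has the same initial value as $Y_{\lambda'}(\cdot,\xi_{\lambda'})$ and no larger input. Hence $\xi_\lambda>\xi_{\lambda'}\ge-1$ and $p(\lambda)<p(\lambda')$.

Put $u=Y_\lambda(\cdot,1)$ and $v=Y_\lambda(\cdot,-1)$. Then $u\ge1$ and $-1\le v\le0$. Since $(u-v)'\le(u-v)-2^{1-q}(u-v)^q$, the function $Y_\lambda$ is bounded.

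Every curve with $\xi>\xi_\lambda$ becomes positive and then has lower limit at least $1$. In that range, the scalar equation is contracting. The differences between these curves therefore tend to zero.

For $\xi_1<\xi_2<\xi_3=\xi_\lambda$, put $V_j=-Y_\lambda(\cdot,\xi_j)$, so that $V_1>V_2>V_3\ge0$. Then
$$
\Big(\log\frac{V_1-V_2}{V_2-V_3}\Big)'=-\sum_{j=1}^{q-1}V_2^{q-1-j}(V_1^j-V_3^j)\le-(V_1-V_2)^{q-1}.
$$
If $V_1-V_2$ did not tend to zero, uniform continuity would make the integral of the right side diverge. As $V_2-V_3$ is bounded, this would force $V_1-V_2\to0$, a contradiction. So the curves with $\xi<\xi_\lambda$ also merge.

By dominated convergence, $(u,v)$ solves (7) with $p=p(\lambda)$, up to errors tending to zero. The same holds for (8), with $r\in[0,1]$. Since $\Gamma_p$ has at most two zeros, $r$ converges to a zero $r_\lambda$. The second equation of (8) then gives $u^{q-1}\to1/(1-\varphi(r_\lambda))$, and hence
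$$
|v|^{q-1}\to1-\frac{1-r_\lambda^{q-1}}{1+r_\lambda^q}.
$$
This limit is strictly increasing in $r_\lambda$.

The same conclusions hold for $\lambda'$. Since $Y_\lambda(s,-1)\le Y_{\lambda'}(s,-1)\le0$, we get $r_\lambda\ge r_{\lambda'}$. But $\Psi(r_{\lambda'})=p(\lambda')>p(\lambda)$. Thus $p(\lambda)<p_k$, and $r_{\lambda'}$ lies strictly between the two zeros of $\Gamma_{p(\lambda)}$. It follows that $r_\lambda$ is the larger zero. ∎

**Theorem 4.** Let $k\ge4$ be even and $\nu>0$. Consider a sequence of signed hypergraphs with $n\to\infty$ and $\eta\le n^{-\nu}$.

(a) If $\bar d$ is bounded, the initial states with $x(t)\to0$ occupy a fraction $1-o(1)$ of the volume of $[-1,1]^n$.

(b) We have $0<\lambda_k\le1$. Suppose that the hypergraphs are connected and structurally balanced with faction vectors $\sigma$, and that $\bar d\to1$. Let $x(0)$ be uniform on $\lambda\sigma+[-1,1]^n$. If $\lambda>\lambda_k$, then with high probability $x(t)\to\alpha\sigma$ for some $\alpha>0$. If $0\le\lambda<\lambda_k$, then with high probability $x(t)\to0$.

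*Proof.* (a) Let $x(0)$ be uniform on the cube and put $\tau_i=\operatorname{sgn}x_i(0)$. Take $\beta$ from Lemma 5 in setting (B), where $z_i^\infty=\tau_id_i^{-1/(q-1)}$. Let $I=\{i:|x_i(0)|<\beta'\}$. For small $\beta'$, Lemma 2 gives the last condition in (25) with high probability.

The solutions of $z_i'=z_i-d_iz_i^q$ with $z_i(0)=x_i(0)$ are independent, have mean zero, and are bounded by $1$. At a large fixed time $T$, those with $i\notin I$ are within $\beta/2$ of $z_i^\infty$. Lemma 3 gives the other two conditions in (25). Hence $y$ is bounded and $x(t)\to0$.

(b) After the gauge transformation, $x_i(0)=\lambda+\xi_i$ with independent uniform $\xi_i$. Lemma 3 applies to $z_i=Y_\lambda(\cdot,\xi_i)$. If $\lambda>\lambda_k$, these curves exceed a positive constant at some fixed time, and Lemma 1 gives consensus.

If $\lambda<\lambda_k$, put $\tau_i=\operatorname{sgn}(\xi_i-\xi_\lambda)$ and $I=\{i:|\xi_i-\xi_\lambda|<\beta'\}$. By monotonicity in $\xi$, the convergence in Lemma 6 is uniform for $|\xi-\xi_\lambda|\ge\beta'$, and $\max_\xi|Y_\lambda|\to u_*$. As in (a), condition (25) holds with high probability, now in setting (A) with $p=p(\lambda)$. Hence $x(t)\to0$.

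It remains to show that $\lambda_k>0$. Consider the complete signless hypergraphs, with $\nu=1/2$, $p=1/2$ and $\tau_i=\operatorname{sgn}\xi_i$. Choose $\beta,\beta',T$ as in (a). Then $|Y_0(T,\xi)|\le1$, and $|Y_0(T,\xi)-\operatorname{sgn}\xi|\le\beta/2$ for $|\xi|\ge\beta'$.

For small $\lambda>0$, the function $Y_\lambda(T,\cdot)$ is uniformly within $\beta/4$ of $Y_0(T,\cdot)$. Lemmas 3 and 5 then give $x(t)\to0$ with high probability. By the consensus statement already proved, such a $\lambda$ cannot exceed $\lambda_k$. ∎

## VII. Examples

For $k=4$, formula (1) becomes
$$
p_4=\max_{0\le r\le1}\frac{r+\sqrt[3]{r(1-r)}}{1+r}\approx0.764 .
$$
For $k=6$, it gives $p_6\approx0.878$. In general, $1-\Psi(r)=(1-\varphi(r)^{1/q})/(1+r)$. Using $\varphi\le1/2$, and $\varphi(r)\to r/(1+r)$ for fixed $r<1$, we find
$$
1-p_k\sim\frac{\log2}{2k}\qquad(k\to\infty).
$$
Large groups thus require near-unanimity at the start. On a graph, the corresponding threshold is $1/2$.

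Next, consider a random hypergraph in which each $k$-set is present independently, with equal weight moduli and any balanced signing. Let the mean degree $d$ satisfy $d/\log n\to\infty$. With high probability, the hypergraph is connected and all degrees are $(1+o(1))d$. Binomial tail bounds show that all codegrees are at most $4$ if $d\le\sqrt n$, and are $O(d/n+\log n)$ otherwise. Hence $\eta\log n\to0$ and Theorem 1 applies. This covers all mean degrees of larger order than the connectivity threshold.

Finally, place the nodes on a ring and take all $k$-sets contained in an arc of $R\le n/3$ consecutive nodes, again with equal weight moduli and a balanced signing. This hypergraph is regular and connected, with $\eta=O(1/R)$. If $R/\log n\to\infty$, its threshold is again $p_k$, the same as that of the complete hypergraph.

## VIII. Conclusions

For even $k\ge4$, structural balance does not make bipartite consensus the typical outcome of higher-order Laplacian dynamics. On undirected, connected, balanced and nearly regular hypergraphs with $\eta=o(1/\log n)$, independent binary opinions lead to it when the aligned fraction is above $p_k$, and they fade when that fraction lies in $[1/2,p_k)$. The threshold does not depend on the geometry of the network, and the codegree condition is optimal in order for weighted hypergraphs.

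Our results do not cover the critical values $p=p_k$ and $\lambda=\lambda_k$, nor directed or non-uniform hypergraphs. It also remains open whether Theorem 4 holds under the weaker condition $\eta=o(1/\log n)$.

## Appendix: Concentration inequalities

**Lemma 7.** Let $\zeta_1,\dots,\zeta_n$ be independent, let $f(\zeta)$ be a bounded real function, and let $h>0$.

(a) (Efron–Stein; [14, Theorem 3.1].) Let $\zeta^{(l)}$ be obtained by resampling $\zeta_l$. Then
$$
\operatorname{Var}f\le\frac12\sum_l\mathbb E\big(f(\zeta)-f(\zeta^{(l)})\big)^2 .
$$

(b) (Bounded differences; [14, Theorem 6.2].) If changing $\zeta_l$ changes $f$ by at most $c_l$, then
$$
\mathbb P(|f-\mathbb Ef|>h)\le2\exp\Big(-2h^2\Big/\sum_lc_l^2\Big).
$$

(c) ([14, Theorem 6.7].) Let $f_l$ be the infimum of $f$ over its $l$th argument. If $\sum_l(f-f_l)^2\le V$ everywhere, then
$$
\mathbb P(f-\mathbb Ef>h)\le e^{-h^2/(2V)} .
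$$

(d) (Matrix bounded differences; [15, Corollary 7.5].) Let $Z(\zeta)$ be a symmetric $n\times n$ matrix. Suppose that there are fixed symmetric matrices $A_l$ such that $(Z(\zeta)-Z(\tilde\zeta))^2\preceq A_l^2$ whenever $\zeta$ and $\tilde\zeta$ differ only in coordinate $l$. With $V=\|\sum_lA_l^2\|$,
$$
\mathbb P(\|Z-\mathbb EZ\|\ge h)\le2n\,e^{-h^2/(8V)} .
$$
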